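\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{condition}{Condition}
\newcommand{\N}{\mathcal N}
\newcommand{\K}{\mathcal K}
\newcommand{\PM}{\mathcal P_M}
\newcommand{\Ball}{\mathcal B_\sigma}
\newcommand{\mx}[1]{\|#1\|_{\max}}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\sym}{sym}

\title{On Finite-Horizon Approximation of a Feedback Nash Equilibrium
in Discrete-Time LQ Games: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a discrete-time linear-quadratic (LQ) game, finite-horizon feedback Nash
equilibria (FNEs) need not approach an infinite-horizon FNE. Huang, Yang, Mu,
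and Mei proved that, with zero references and zero terminal cost, they do so
geometrically if $\|A\|_2<1$ and the inputs satisfy two explicit smallness
conditions. They also bounded the cost gap when each player uses a receding
horizon of its own length. We give a short, self-contained proof of these
results, with the same hypotheses and constants. It rests on one observation:
the estimate that bounds the equilibrium gains also bounds every player's
marginal cost with respect to all the gains. The resulting Lipschitz inequality
is applied three times. First, comparison with the zero gain gives an invariant
region for the coupled Riccati map. Second, comparison of two equilibrium gains
gives contraction. Third, comparison of the implemented gain with the limiting
gain bounds the cost gap. Under the same conditions, the argument also yields a
strictly smaller geometric factor.
\end{abstract}

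\noindent\textbf{Keywords}\quad LQ games, feedback Nash equilibria, coupled
Riccati iteration, receding horizon.

\section{Introduction}

Feedback Nash equilibria (FNEs) describe how self-interested players control a
common system when each of them observes its state~\cite{BO}. In a
finite-horizon linear-quadratic (LQ) game, an FNE is computed by a backward
recursion that solves one linear system per stage. The infinite-horizon game
leads instead to coupled algebraic Riccati equations. It is therefore natural to
solve a finite-horizon game, apply its first action, and repeat, as in model
predictive control. One then wants to know whether this procedure approximates
an infinite-horizon FNE.

For continuous-time games, Papavassilopoulos et al.~\cite{PMC} use Brouwer's
theorem to solve the coupled algebraic equations when the open-loop system is
sufficiently stable. Their result concerns existence. In discrete time,
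Salizzoni et al.~\cite{SHK} identify the fixed points of the backward recursion
with stationary FNEs when the state weights are positive definite. Their
simulations also show cycles and other nonconvergent orbits. For
receding-horizon play, Benenati and Grammatico~\cite{BG} build terminal costs
from an equilibrium that is already known. Salizzoni et al.~\cite{SHNK} give
spectral conditions for geometric convergence, but for the open-loop recursion.

The work closest to ours is that of Huang et al.~\cite{HYMM}. Their Theorem~3.1
gives explicit norm conditions under which the feedback Riccati map is a
contraction. Their Theorem~3.5 compares the limiting FNE costs with the costs of
players who use individual prediction horizons. We know of no other proof of
these theorems. The proof in~\cite{HYMM} estimates the output, control, and
continuation terms of the cost in four separate places: for invariance, for
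contraction, and for each of the two parts of the cost theorem.

We reprove both theorems in their original setting of unconstrained games with
zero references, player-specific discount factors, and stabilizing stationary
linear strategies. We work with the marginal cost $E^{ij}$ of player $i$ with
respect to the gain of player $j$. The equilibrium gains solve $E^{ii}=0$, and
the estimate needed to solve these equations bounds all the $E^{ij}$ at once.
It therefore gives a Lipschitz constant for the whole one-stage cost with no
further computation. This shortens the argument in three ways. First, invariance
needs no estimate of its own, because the zero gain leaves exactly the margin
that the Lipschitz bound uses up. Second, contraction and the explicit cost
bound both reduce to the same scalar inequality. Third, one cost-difference
formula gives the Nash property of the limit and both parts of the cost theorem.
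The four termwise estimates disappear, together with the auxiliary bound on the
closed-loop output matrix.

Several ingredients are borrowed. The proof is still a contraction argument on
the region chosen in~\cite{HYMM}. We also keep that paper's treatment of the
linear system for the gains, including its two norm bounds, and reprove it in
Steps~1 and~2 of Appendix~\ref{app:stage}. The matrices $E^{ij}$ are multi-player
versions of the matrix $E_K$ of Fazel et al.~\cite{FGKM}. The cost-difference
formula is a standard tool in reinforcement learning and LQ
control~\cite{KL,FGKM}, and Chen et al.~\cite{CMS} use a finite-horizon version
for LQ games. Our contribution is the reduction of the remaining estimates to
one bound on marginal costs.

Section~\ref{sec:prelim} sets up the finite-horizon game.
Section~\ref{sec:main} states the two theorems and the two lemmas behind them.
Section~\ref{sec:example} evaluates the constants in an example, and
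Section~\ref{sec:concl} concludes. Appendices~\ref{app:stage}--\ref{app:cost}
give the proofs. They invoke no result of~\cite{HYMM}, and the only theorem they
quote is Banach's fixed point theorem.

\section{Preliminaries: Finite-Horizon LQ Game and Marginal Costs}
\label{sec:prelim}

\paragraph{Basic Notations}
We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm, and
$\sym X=(X+X^\top)/2$. The players are indexed by $\N=\{1,\dots,N\}$. For a block
column $X=\col(X^1,\dots,X^N)$ with one block per player, let
$\mx{X}=\max_i\|X^i\|$.

\paragraph{Game Setup}
Player $i$ chooses the block $u_t^i\in\mathbb R^{m_i}$ of the input
$u_t=\col(u^1_t,\dots,u^N_t)$ to the system
\begin{equation}\label{eq:system}
x_{t+1}=Ax_t+Bu_t,\qquad y_t=Cx_t+Du_t,
\end{equation}
where $x_t\in\mathbb R^n$, $B=[B^1,\dots,B^N]$, and $D=[D^1,\dots,D^N]$. Its cost
over $T$ stages is
\begin{equation}\label{eq:cost}
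\frac12\sum_{t=1}^{T}(\delta^i)^{t-1}
\Big[y_t^\top Q^iy_t+\sum_{j\in\N}(u_t^j)^\top R^{ij}u_t^j\Big],
\end{equation}
with $Q^i\succeq0$, $R^{ij}\succeq0$, $R^{ii}\succ0$, and $0<\delta^i\le1$. For
finite $T$, an FNE is a profile of state feedbacks that is a Nash equilibrium
from every stage and every state.

\paragraph{Marginal Costs}
A gain $K=\col(K^1,\dots,K^N)$, with $K^i\in\mathbb R^{m_i\times n}$, has
closed-loop matrix $F_K=A+BK$. For $P=\col(P^1,\dots,P^N)$ with symmetric
$n\times n$ blocks, define $\Psi=\col(\Psi^1,\dots,\Psi^N)$ by
\[
\Psi^i(K,P)=(C+DK)^\top Q^i(C+DK)+\sum_{j}(K^j)^\top R^{ij}K^j
+\delta^iF_K^\top P^iF_K .
\]
This is player $i$'s cost matrix when $K$ is used for one stage and $P^i$ prices
the next state. It is positive semidefinite whenever $P^i$ is. The
\emph{marginal cost} of player $i$ with respect to $K^j$ is
\[
E^{ij}(K,P)=R^{ij}K^j+U^{ij}(P)+V^{ij}(P)K,
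\]
where
\[
U^{ij}(P)=(D^j)^\top Q^iC+\delta^i(B^j)^\top P^iA,\qquad
V^{ij}(P)=(D^j)^\top Q^iD+\delta^i(B^j)^\top P^iB .
\]
For symmetric $S$ we have $X^\top SX-Y^\top SY=\sym[(X-Y)^\top S(X+Y)]$. Applied
to the terms of $\Psi^i$, this gives the exact midpoint formula
\begin{equation}\label{eq:mid}
\Psi^i(K+\Delta,P)-\Psi^i(K,P)
=2\sym\sum_{j}(\Delta^j)^\top E^{ij}\big(K+\tfrac12\Delta,P\big).
\end{equation}

\paragraph{Standard Results}
The equations $E^{ii}(K,P)=0$, $i\in\N$, form a square linear system
$H(P)K=g(P)$, whose two sides have blocks
\[
[H(P)K]^i=R^{ii}K^i+V^{ii}(P)K,\qquad g^i(P)=-U^{ii}(P).
\]
When $H(P)$ is nonsingular, let $\K(P)$ be the solution and put
$\Phi(P)=\Psi(\K(P),P)$. The coupled Riccati iteration is
\begin{equation}\label{eq:iter}
P^{[0]}=0,\qquad K^{[k]}=\K(P^{[k]}),\qquad P^{[k+1]}=\Phi(P^{[k]}).
\end{equation}

If every $H(P^{[k]})$ is nonsingular, the $T$-stage game has a unique FNE. Its
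first-stage gains $K_1^{i*}(T)$ and cost matrices $P_1^{i*}(T)$ are
\begin{equation}\label{eq:first}
K_1^{i*}(T)=(K^{[T-1]})^i,\qquad P_1^{i*}(T)=(P^{[T]})^i .
\end{equation}
This is the usual backward induction~\cite[Corollary~6.1 and Remark~6.5]{BO}.
Indeed, with continuation costs $\frac12x^\top P^ix$ and $P^i\succeq0$, each
player's stage objective is strictly convex in its own input. The stage
equilibria at $x$ are thus the solutions of the first-order conditions
$H(P)u=g(P)x$. The only solution is $u=\K(P)x$, and it costs player $i$ the
amount $\frac12x^\top\Phi^i(P)x$, with $\Phi^i(P)\succeq0$.

\section{Infinite-Horizon LQ Game and Finite-Horizon Strategies}
\label{sec:main}

Now let $T=\infty$ in~\eqref{eq:cost} and consider strategies $u_t=Kx_t$. A gain
$K$ is \emph{stabilizing} if $F_K$ is Schur stable. Player $i$ then pays
$\frac12x_1^\top P_K^ix_1$, where
\begin{equation}\label{eq:PK}
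P_K^i=\sum_{t\ge0}(\delta^i)^t(F_K^t)^\top\Psi^i(K,0)F_K^t .
\end{equation}
As in~\cite{HYMM}, a stabilizing gain is called an FNE if no player can lower
its cost, from any initial state, by a change of its own block that keeps the
gain stabilizing. The following condition is also taken from~\cite{HYMM}.

\begin{condition}\label{cond}
(i) $H(P^{[k]})$ is nonsingular for all $k\ge0$.
(ii) The sequences $P^{[k]}$ and $K^{[k]}$ have finite limits $P^*$ and $K^*$,
with blocks $P^{i*}$ and $K^{i*}$.
(iii) $\|F_{K^*}\|<1$.
\end{condition}

\subsection{Parameter Conditions and Convergence Rates}

The parameters used in~\cite{HYMM} are
\begin{gather*}
a=\|A\|,\qquad b=\sum_i\|B^i\|,\qquad d=\sum_i\|D^i\|,\qquad
q=\max_i\|Q^i\|,\qquad s=q\|C\|^2,\\
r=\min_i\lambda_{\min}(R^{ii}),\qquad
\overline R=\max_i\sum_j\|R^{ij}\|,\qquad
\kappa=\frac{\sqrt{q\overline R}}{r}.
\end{gather*}
Note that $0<r\le\overline R$. When $a<1$, put
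\[
M=\frac{2s}{1-a^2},\qquad \rho=a+\frac{1-a}{10},\qquad
\PM=\{P:0\preceq P^i\preceq MI_n,\ i\in\N\}.
\]

\begin{theorem}[Sufficient parameter conditions; {\cite[Theorem~3.1]{HYMM}}]
\label{thm:riccati}
Assume that
\begin{equation}\label{eq:hyp}
a<1,\qquad a+5\kappa\|C\|b\le1,\qquad 5\kappa d\le1 .
\end{equation}
\begin{enumerate}
\item The iteration~\eqref{eq:iter} satisfies Condition~\ref{cond}.
\item $H$ is nonsingular throughout $\PM$, $\Phi(\PM)\subseteq\PM$, and
\[
\mx{\Phi(\hat P)-\Phi(P)}\le\rho\mx{\hat P-P}\qquad(P,\hat P\in\PM).
\]
\item $P^*$ is the only fixed point of $\Phi$ in $\PM$. It satisfies
$K^*=\K(P^*)$ and $\|F_{K^*}\|\le\rho<1$, and for all $k\ge0$,
\[
\mx{P^{[k]}-P^*}\le M\rho^k,\qquad
\mx{K^{[k]}-K^*}\le\frac{5b\rho M}{4r}\rho^k .
\]
When $s=0$, all $P^{[k]}$ and $K^{[k]}$ vanish.
\end{enumerate}
\end{theorem}

We derive this theorem in Appendix~\ref{app:riccati} from a lemma about a single
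stage. Define
\[
\sigma=\tfrac12\sqrt{s/\overline R},\qquad
\Ball=\{K:\mx{K}\le\sigma\},\qquad
\ell=\frac{5b}{4r},\qquad L=4\overline R\sigma .
\]
Since $L=2r\kappa\|C\|$, these constants satisfy, under~\eqref{eq:hyp},
\begin{equation}\label{eq:const}
L\sigma=s,\qquad
L\ell=\tfrac52\kappa\|C\|b\le\tfrac12(1-a)=\tfrac59(1-\rho).
\end{equation}

\begin{lemma}[One-stage estimates]\label{lem:stage}
Assume~\eqref{eq:hyp}. For all $P,\hat P\in\PM$ and $K,\hat K\in\Ball$:
\begin{enumerate}
\item[(a)] $\|F_K\|\le\rho$;
\item[(b)] $H(P)$ is nonsingular, $\K(P)\in\Ball$, and
$\mx{\K(\hat P)-\K(P)}\le\ell\rho\mx{\hat P-P}$;
\item[(c)] $\mx{\Psi(\hat K,P)-\Psi(K,P)}\le L\mx{\hat K-K}$.
\end{enumerate}
\end{lemma}

Appendix~\ref{app:stage} proves the lemma. Part~(c) holds for arbitrary gains in
$\Ball$, whether or not they are equilibrium gains. We may therefore apply it to
the zero gain, and to a gain whose blocks come from games of different lengths.

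\subsection{Individual Horizons and Cost Approximation}

The second lemma expresses an infinite-horizon cost difference through a
one-stage difference. Its last assertion recovers the equilibrium statement
of~\cite[Lemma~3.3]{HYMM}. The proof is in Appendix~\ref{app:diff}.

\begin{lemma}[Cost difference]\label{lem:diff}
Under Condition~\ref{cond}, every stabilizing gain $K$ satisfies
\begin{equation}\label{eq:diff}
P_K^i-P^{i*}=\sum_{t\ge0}(\delta^i)^t(F_K^t)^\top
\big[\Psi^i(K,P^*)-\Psi^i(K^*,P^*)\big]F_K^t .
\end{equation}
In particular, if $\|F_K\|\le\mu<1$, then
\begin{equation}\label{eq:gap}
\mx{P_K-P^*}\le\frac{\mx{\Psi(K,P^*)-\Psi(K^*,P^*)}}{1-\mu^2}.
\end{equation}
Moreover, $K^*$ is an FNE with costs $J^i(x_1)=\frac12x_1^\top P^{i*}x_1$.
\end{lemma}

\begin{definition}[Finite-horizon strategy; \cite{HYMM}]
Under Condition~\ref{cond}, the finite-horizon strategy of player $i$ with fixed
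prediction horizon $T^i\ge1$ is $u_t^i=K_1^{i*}(T^i)x_t$ for all $t\ge1$.
\end{definition}

When every player uses such a strategy, write
\[
\tilde K=\col\big(K_1^{1*}(T^1),\dots,K_1^{N*}(T^N)\big),\qquad
T_h=\min_iT^i,\qquad \varepsilon=\mx{\tilde K-K^*}.
\]
Let $\tilde J^i(x_1)$ be player $i$'s resulting cost. If $\tilde K$ is
stabilizing, then $\tilde J^i(x_1)=\frac12x_1^\top\tilde P^ix_1$ with
$\tilde P=P_{\tilde K}$.

\begin{theorem}[Cost convergence; {\cite[Theorem~3.5]{HYMM}}]\label{thm:cost}
Assume Condition~\ref{cond}.
\begin{enumerate}
\item There are $T_0\ge1$ and $c>0$, independent of the horizons and of $x_1$,
such that for $T_h\ge T_0$ the gain $\tilde K$ is stabilizing and
\[
\mx{\tilde P-P^*}\le c\varepsilon,\qquad
|\tilde J^i(x_1)-J^i(x_1)|\le\frac c2\|x_1\|^2\varepsilon
\]
for all $i$ and $x_1$. As $T_h\to\infty$, we have $\varepsilon\to0$ and
$\tilde J^i(x_1)\to J^i(x_1)$.
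\item If~\eqref{eq:hyp} holds, then for every choice of positive horizons
$\|F_{\tilde K}\|\le\rho<1$, and for all $i$ and $x_1$,
\begin{gather*}
\|K_1^{i*}(T^i)-K^{i*}\|\le\frac{5bM}{4r}\rho^{T^i},\qquad
\|P_1^{i*}(T^i)-P^{i*}\|\le M\rho^{T^i},\\
\mx{\tilde P-P^*}\le M\rho^{T_h},\qquad
|\tilde J^i(x_1)-J^i(x_1)|\le\frac M2\|x_1\|^2\rho^{T_h}.
\end{gather*}
\end{enumerate}
\end{theorem}

Appendix~\ref{app:cost} proves the theorem. The constants of~\cite{HYMM} require
only $L\ell\le1-\rho$. Keeping the factor $5/9$ in~\eqref{eq:const} improves them.

\begin{corollary}[A smaller geometric factor]\label{cor:rate}
Assume~\eqref{eq:hyp}, and let $\theta=\rho(5+4\rho)/9<\rho$. Then $\Phi$ is a
$\theta$-contraction on $\PM$, and for all positive horizons,
\[
\mx{\tilde P-P^*}\le\frac{5\rho}{9(1+\rho)}\,M\theta^{T_h-1}.
\]
\end{corollary}

\begin{proof}
By~\eqref{eq:const}, the factor $\rho^2+L\ell\rho$ in~\eqref{eq:contr} below is at
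most $\theta$. Hence $\mx{P^{[k]}-P^*}\le M\theta^k$, and
Lemma~\ref{lem:stage}(b) gives $\varepsilon\le\ell\rho M\theta^{T_h-1}$. Insert
this in the first inequality of~\eqref{eq:final} and use~\eqref{eq:const} again.
\end{proof}

\section{Numerical Illustration}
\label{sec:example}

Take any game with $a=0.6$, $\|C\|=0.5$, $b=0.08$, $d=0.1$, $q=1$, and
$r=\overline R=0.25$. Then $\kappa=2$, and the last two conditions
in~\eqref{eq:hyp} hold with equality. The constants are
\[
M=\tfrac{25}{32},\qquad \rho=0.64,\qquad \sigma=L=0.5,\qquad
\ell=0.4,\qquad \theta=0.5376 .
\]
For $\|x_1\|=1$, Theorem~\ref{thm:cost} guarantees a cost gap below $10^{-6}$ once
$T_h\ge29$. Corollary~\ref{cor:rate} guarantees it once $T_h\ge20$.

\section{Conclusions}
\label{sec:concl}

We have reproved the Riccati convergence theorem and the cost approximation
theorem of~\cite{HYMM} with their original hypotheses and constants.
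Under~\eqref{eq:hyp}, invariance, contraction, and the cost bound are three
applications of one Lipschitz inequality, which also gives a smaller geometric
factor. We have not weakened the parameter conditions. In particular, the
comparison with the zero gain relies on $\|A\|<1$. A natural next step is to
compare with a nonzero stabilizing gain, with the aim of covering open-loop
unstable systems.

\begin{thebibliography}{9}

\bibitem{BO}
T.~Ba\c{s}ar and G.~J. Olsder, \emph{Dynamic Noncooperative Game Theory},
2nd ed., SIAM, 1999.

\bibitem{PMC}
G.~P. Papavassilopoulos, J.~V. Medanic, and J.~B. Cruz, Jr., On the existence of
Nash strategies and solutions to coupled Riccati equations in linear-quadratic
games, \emph{J. Optim. Theory Appl.} 28 (1979), 49--76.

\bibitem{SHK}
G.~Salizzoni, S.~Hall, and M.~Kamgarpour, Bridging finite and infinite-horizon
Nash equilibria in linear quadratic games, arXiv:2508.20675, 2025.

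\bibitem{BG}
E.~Benenati and S.~Grammatico, Linear-quadratic dynamic games as
receding-horizon variational inequalities, arXiv:2408.15703, 2024.

\bibitem{SHNK}
G.~Salizzoni, S.~Hall, B.~Nortmann, and M.~Kamgarpour, Stability and equilibrium
selection in receding horizon linear-quadratic games, arXiv:2612.03437, 2026.

\bibitem{HYMM}
S.~Huang, X.~Yang, Y.~Mu, and W.~Mei, On finite-horizon approximation of an
infinite-horizon feedback Nash equilibrium in discrete-time LQ games,
arXiv:2506.19565, 2025.

\bibitem{FGKM}
M.~Fazel, R.~Ge, S.~M. Kakade, and M.~Mesbahi, Global convergence of policy
gradient methods for the linear quadratic regulator, \emph{Proc. ICML}, 2018;
arXiv:1801.05039.

\bibitem{KL}
S.~Kakade and J.~Langford, Approximately optimal approximate reinforcement
learning, \emph{Proc. ICML}, 2002.

\bibitem{CMS}
Y.~Chen, T.~L. Molloy, and I.~Shames, Two-player dynamic potential LQ games with
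sequentially revealed costs, arXiv:2503.20234, 2025.

\end{thebibliography}

\appendix

\section{Proof of Lemma~\ref{lem:stage}}
\label{app:stage}

\begin{proof}
\textbf{1. Consequences of the Parameter Conditions.}
Every gain $Z$ satisfies $\|BZ\|\le b\mx{Z}$ and $\|DZ\|\le d\mx{Z}$. The
definitions and $r\le\overline R$ give
\[
2\sigma\le\kappa\|C\|,\qquad q\|C\|=2r\sigma\kappa,\qquad q\le r\kappa^2 .
\]
By the first of these and~\eqref{eq:hyp}, $b\sigma\le(1-a)/10$. Thus
$\|F_K\|\le a+b\sigma\le\rho$ on $\Ball$, which is~(a).

Let $h=\max\{d,\|C\|b/(1-a)\}$, so that~\eqref{eq:hyp} gives $\kappa h\le1/5$.
From $Mb\le2q\|C\|h/(1+a)$ we get $aMb\le q\|C\|h$ and $Mb^2\le2qh^2$. Hence, for
$P\in\PM$, every $i$, and every gain $Z$,
\begin{equation}\label{eq:UV}
\begin{aligned}
\sum_j\|U^{ij}(P)\|&\le q\|C\|d+aMb\le2q\|C\|h\le\tfrac45r\sigma,\\
\sum_j\|V^{ij}(P)Z\|&\le(qd^2+Mb^2)\mx{Z}\le3qh^2\mx{Z}\le\tfrac15r\mx{Z}.
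\end{aligned}
\end{equation}

\smallskip\noindent
\textbf{2. Equilibrium Gains.}
Since $\|R^{ii}Z^i\|\ge r\|Z^i\|$, the second line of~\eqref{eq:UV}, applied at a
block of $Z$ with largest norm, gives
\begin{equation}\label{eq:H}
\tfrac45r\mx{Z}\le\mx{H(P)Z}.
\end{equation}
So $H(P)$ is nonsingular. For $Z=\K(P)$, the right side is
$\mx{g(P)}\le\frac45r\sigma$, whence $\K(P)\in\Ball$. Next let $K'=\K(\hat P)$ and
$Z=K'-\K(P)$. The $i$th block of $H(P)Z=H(P)K'-g(P)$ is
\[
E^{ii}(K',P)=E^{ii}(K',P)-E^{ii}(K',\hat P)
=\delta^i(B^i)^\top(P^i-\hat P^i)F_{K'} .
\]
By~(a), its norm is at most $b\rho\mx{\hat P-P}$. Now~\eqref{eq:H} gives~(b).

\smallskip\noindent
\textbf{3. Marginal Costs.}
For every $Z\in\Ball$, the same bounds~\eqref{eq:UV} give
\[
\sum_j\|E^{ij}(Z,P)\|\le\overline R\sigma+\tfrac45r\sigma+\tfrac15r\sigma
\le2\overline R\sigma=\tfrac12L .
\]
Taking $Z=(K+\hat K)/2\in\Ball$ and $\Delta=\hat K-K$ in the midpoint
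formula~\eqref{eq:mid} proves~(c).
\end{proof}

\section{Proof of Theorem~\ref{thm:riccati}}
\label{app:riccati}

\begin{proof}
Let $P,\hat P\in\PM$. By Lemma~\ref{lem:stage}(b), the gains $K=\K(P)$ and
$\hat K=\K(\hat P)$ are well defined and lie in $\Ball$.

\smallskip\noindent
\textbf{1. Invariance.}
We have $\Phi^i(P)\succeq0$. Comparing $K$ with the zero gain in
Lemma~\ref{lem:stage}(c) gives
\[
\mx{\Phi(P)}\le\mx{\Psi(0,P)}+L\sigma\le(s+a^2M)+s=M .
\]

\smallskip\noindent
\textbf{2. Contraction.}
Comparing $\hat K$ with $K$, we write
\[
\Phi^i(\hat P)-\Phi^i(P)=\delta^iF_{\hat K}^\top(\hat P^i-P^i)F_{\hat K}
+\Psi^i(\hat K,P)-\Psi^i(K,P).
\]
Lemma~\ref{lem:stage} and $L\ell\le1-\rho$ then give
\begin{equation}\label{eq:contr}
\mx{\Phi(\hat P)-\Phi(P)}\le(\rho^2+L\ell\rho)\mx{\hat P-P}\le\rho\mx{\hat P-P}.
\end{equation}
This proves item~2.

\smallskip\noindent
\textbf{3. Convergence.}
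The set $\PM$ is closed and contains $0$. By Banach's theorem, $\Phi$ has a unique
fixed point $P^*$ in it, and $\mx{P^{[k]}-P^*}\le\rho^k\mx{P^*}\le M\rho^k$. Put
$K^*=\K(P^*)$. Lemma~\ref{lem:stage}(a),(b) gives $\|F_{K^*}\|\le\rho$ and
$\mx{K^{[k]}-K^*}\le\ell\rho M\rho^k$. If $s=0$, then $M=\sigma=0$, so all
iterates vanish. This proves item~3, and item~1 follows from items~2 and~3.
\end{proof}

\section{Proof of Lemma~\ref{lem:diff}}
\label{app:diff}

\begin{proof}
The maps $\Psi$ and $E^{ii}$ are polynomial. Letting $k\to\infty$ along the
iteration therefore gives
\[
P^*=\Psi(K^*,P^*),\qquad E^{ii}(K^*,P^*)=0,\qquad P^{i*}\succeq0 .
\]
The bracket in~\eqref{eq:diff} thus equals
$\Psi^i(K,0)+(\delta^iF_K^\top P^{i*}F_K-P^{i*})$. The first summand contributes
$P_K^i$ by~\eqref{eq:PK}. The second telescopes to $-P^{i*}$, because
$F_K^t\to0$. This proves~\eqref{eq:diff}, and summing a geometric series
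gives~\eqref{eq:gap}.

Taking $K=K^*$ in~\eqref{eq:diff} shows that $P_{K^*}=P^*$. Now let
$K=K^*+\Delta$ be stabilizing, with $\Delta^j=0$ for $j\ne i$.
By~\eqref{eq:mid} and $E^{ii}(K^*,P^*)=0$, the bracket in~\eqref{eq:diff} is
\[
(\Delta^i)^\top\big[R^{ii}+(D^i)^\top Q^iD^i
+\delta^i(B^i)^\top P^{i*}B^i\big]\Delta^i\succeq0 .
\]
Hence $P_K^i\succeq P^{i*}$, and $K^*$ is an FNE.
\end{proof}

\section{Proof of Theorem~\ref{thm:cost}}
\label{app:cost}

\begin{proof}
When $\tilde K$ is stabilizing,
$\tilde J^i(x_1)-J^i(x_1)=\frac12x_1^\top(\tilde P^i-P^{i*})x_1$. The bounds on the
costs therefore follow from those on the matrices.

\smallskip\noindent
\textbf{1. Stability and Cost Convergence.}
Fix $\mu$ with $\|F_{K^*}\|<\mu<1$, and choose a closed ball of positive radius
about $K^*$ on which $\|F_K\|\le\mu$. The polynomial map $\Psi(\cdot,P^*)$ has a
Lipschitz constant $L_0>0$ on this ball. By~\eqref{eq:first},
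\[
\varepsilon\le\sup_{k\ge T_h-1}\mx{K^{[k]}-K^*}\longrightarrow0
\qquad(T_h\to\infty).
\]
So there is $T_0$ such that $\tilde K$ lies in the ball whenever $T_h\ge T_0$. Then
$\tilde K$ is stabilizing, and~\eqref{eq:gap} gives item~1 with
$c=L_0/(1-\mu^2)$.

\smallskip\noindent
\textbf{2. Explicit Bounds.}
Assume~\eqref{eq:hyp}. By~\eqref{eq:first}, the bounds on $K_1^{i*}(T^i)$ and
$P_1^{i*}(T^i)$ are those of Theorem~\ref{thm:riccati} with $k=T^i-1$ and $k=T^i$,
respectively. In particular, $\varepsilon\le\ell M\rho^{T_h}$. Each block of
$\tilde K$ is a block of some $K^{[k]}\in\Ball$. Hence $\tilde K\in\Ball$ and
$\|F_{\tilde K}\|\le\rho$. Comparing $\tilde K$ with $K^*$ in
Lemma~\ref{lem:stage}(c), and using~\eqref{eq:gap} and $L\ell\le1-\rho$, we obtain
\begin{equation}\label{eq:final}
\mx{\tilde P-P^*}\le\frac{L\varepsilon}{1-\rho^2}
\le\frac{L\ell}{1-\rho^2}\,M\rho^{T_h}\le M\rho^{T_h}.
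\end{equation}
This proves item~2.
\end{proof}

\end{document}
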